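# Sequence-to-Sequence Generalization without Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence-to-sequence forecasters are trained on many time series at once, and these series are rarely independent. The guarantee of Kuznetsov and Mariet requires splitting the $m$ series into almost independent collections. We prove a bound that needs no splitting, holds at every confidence level, and has effective sample size $m/(1+\eta)$, where $\eta$ is an operator norm of conditional pairwise dependence. The dependence on $\eta$ is optimal. The bound also extends the recent sharp VC rate under Dobrushin's condition to general bounded losses and a strictly larger family of distributions. For Gaussian noise with an arbitrary correlation matrix $\Sigma$, we obtain effective sample size $m/\|\Sigma\|$.

## 1 Introduction

Forecasts of energy demand, traffic or weather are often produced by a single model fitted to a large number $m$ of related time series. Each series supplies one training example, so the accuracy of the model depends on how much independent information the $m$ series contain.

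Kuznetsov and Mariet [1] gave the first generalization bound for this *sequence-to-sequence* framework. Following the blocking method of Yu [2], they partition the series into $k$ collections and replace each collection by an independent one. This reduces the sample size to $m/k$ and adds the total replacement error to the failure probability. In their hierarchical and spatial examples, the resulting rate is about $m^{-1/4}$. When all pairs of series are slightly correlated, no partition is useful.

Other analyses assume a dependency graph [3] or mixing along a linear order [4]. For dense weak interactions, Dagan et al. [5] proved a Gaussian complexity bound under a small log-influence condition. Chen, Liang and Wang [6] recently obtained the sharp rate under Dobrushin's weaker condition, for binary VC classes and identical marginals. However, Dobrushin's condition fails for every nondegenerate correlated Gaussian vector, and hence for the examples of [1]. This leaves two questions:

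- Can pairwise measures of dependence give the rate $m^{-1/2}$ for general hypothesis sets, without blocking or Dobrushin's condition?
- What is the effective sample size under correlated Gaussian noise?

We answer both. The main tool is a Rademacher-type inequality for dependent vector sums (Lemma 3). We prove it by revealing a random subset of the series and bounding its optimal constant in terms of itself. This argument is inspired by the local-to-global methods for high-dimensional expanders and spectral independence [7, 8, 9].

| Result | Dependence | Losses | Effective sample size |
|---|---|---|---|
| [1] | $k$ almost independent collections | bounded | $m/k$, restricted confidence |
| [5] | log-influence below $1/2$ | bounded | $m$ |
| [6] | Dobrushin coefficient $\alpha<1$ | binary, VC | $(1-\alpha)m$ |
| Theorem 4.1 | any, measured by $\eta$ | bounded | $m/(1+\eta)$ |
| Theorem 4.3 | Gaussian noise | bounded | $m/\lVert\Sigma\rVert$ |

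Section 2 recalls the framework, and Section 3 introduces our measures of dependence and complexity. Section 4 states the bounds, and Section 5 compares them with other guarantees. All proofs are in the appendix.

## 2 Sequence-to-sequence modeling

We use the setting of [1]. The learner observes $\mathbf Y=(Y_t(i))_{i\le m,\,t\le T}$, with values in a standard Borel space $\mathcal Y$. Write $\mathbf Y'$ for the observations up to time $T-1$. The training examples are $Z_i=(Y_1^{T-1}(i),Y_T(i))$.

A measurable loss $L$ with values in $[0,1]$ and a hypothesis set $\mathcal H$ define $\mathcal F=\{(x,y)\mapsto L(h(x),y):h\in\mathcal H\}$. To avoid measurability issues, we take $\mathcal H$ countable. Set

$$\mathcal L(h\mid\mathbf Y)=\frac1m\sum_i\mathbb E\big[L(h(Y_1^T(i)),Y_{T+1}(i))\mid \mathbf Y\big],$$

define $\mathcal L(h\mid\mathbf Y')$ in the same way one step earlier, and let $\widehat{\mathcal L}(h)$ be the average training loss. The generalization gap and the discrepancy are

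$$\Phi=\sup_h\big[\mathcal L(h\mid\mathbf Y)-\widehat{\mathcal L}(h)\big],\qquad \Delta=\sup_h\big|\mathcal L(h\mid\mathbf Y)-\mathcal L(h\mid\mathbf Y')\big|.$$

From now on we condition on $\mathbf Y'$. Let $P$ be the conditional law of $Z=(Z_1,\dots,Z_m)$, with marginals $P_i$ and $P_{ij}$. It is a law on $\mathcal Z^m$, where $\mathcal Z$ consists of the observed histories paired with arbitrary targets. Writing $P_if=\int f\,dP_i$, we have

$$\Phi\le\Delta+\Psi,\qquad \Psi=\sup_{f\in\mathcal F}\frac1m\sum_i\big(P_if-f(Z_i)\big).\tag{2.1}$$

Our bounds on $\Psi$ use nothing specific to time series. They hold for laws on $\mathcal Z^m$ for any standard Borel space $\mathcal Z$. Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$.

## 3 Correlations and complexity

### 3.1 Influence coefficients

Theorem 4.1 of [1] is stated in terms of $\beta(i,j)=\mathbb E_{\mathbf Y'}\|P_{ij}-P_i\otimes P_j\|_{TV}$. Its proof uses instead the distance between a whole collection and its independent version. The theorem must be read with this joint coefficient, because the pairwise one is insufficient.

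**Proposition 1.** *For every prime $m$, there is a forecasting problem with $\beta(i,j)=0$ for all $i\ne j$, $\Delta=0$ and $|\mathcal H|=m^2$, in which $\Phi=1-1/m$ almost surely.*

Pairwise quantities become sufficient once we also allow conditioning on the targets of other series.

**Definition 1 (Influence coefficient).** Let $\nu_{ij}=|P_{ij}-P_i\otimes P_j|$ be the variation measure, and set

$$\eta_0(P)=\sup\Big\{\sum_{i\neq j}\int u_i(x)u_j(y)\,\nu_{ij}(dx,dy)\ :\ u_i\ge0,\ \sum_iP_iu_i^2\le1\Big\},$$

$$\eta(P)=\max_{A\subseteq[m]}\ \operatorname*{ess\,sup}_{z_A}\ \eta_0\big(P(\,\cdot\mid Z_A=z_A)\big).$$

The coefficient $\eta$ is at most $2(m-1)$ and vanishes for independent series. It is a variant of spectral independence [9, 10] in which the value of the influencing coordinate is averaged in $L^2$. It is controlled by the usual worst-case conditions, and it also handles Gaussian variables.

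**Proposition 2.**

*(a) Suppose that for every $A$ and almost every conditional law $P'=P(\cdot\mid z_A)$, there is a nonnegative matrix $\Gamma$ of spectral radius at most $\rho$ such that $\|P'(Z_j\in\cdot\mid Z_i)-P'_j\|_{TV}\le\Gamma_{ji}$ almost surely for $i\ne j$. Then $\eta\le2\rho$.*

*(b) Fix versions of the laws of $Z_j$ given all other coordinates. Let $a_{ji}$ be the largest total variation change of this law when only coordinate $i$ changes, with $a_{jj}=0$. If the Dobrushin matrix $a$ has spectral radius $\alpha<1$, then $\eta\le2\alpha/(1-\alpha)$.*

*(c) If the targets are jointly Gaussian with all correlations equal to $1/m$, then $\eta\le1$.*

### 3.2 Rademacher complexity and type

As in [1], the *tangent sample* $\widetilde Z$ has independent coordinates $\widetilde Z_i\sim P_i$. With independent uniform signs $\sigma_i$, let

$$\mathfrak R_I=\frac1{|I|}\,\mathbb E\sup_{f\in\mathcal F}\sum_{i\in I}\sigma_if(\widetilde Z_i),\qquad \mathfrak R=\mathfrak R_{[m]}.$$

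The cost of dependence involves a distribution-free counterpart, known in Banach space theory as a type 2 constant.

**Definition 2 (Type constant).** Let $\tau$ be the smallest number such that, for all $z_1,\dots,z_m\in\mathcal Z$ and $w\in\mathbb R^m$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{k=1}^m\sigma_kw_kf(z_k)\Big|\le\tau\|w\|_2.$$

Clearly $\sqrt m\,\mathfrak R\le\tau\le\sqrt m$. Standard Rademacher estimates bound $\tau$ without logarithmic loss.

**Proposition 3.** *Suppose that $\frac1n\mathbb E\sup_f|\sum_{k\le n}\sigma_kf(z_k)|\le Dn^{-q}$ for every $n$ and all $z_1,\dots,z_n$. If $q=1/2$, then $\tau\le\sqrt{\pi/2}\,D$. If $0<q<1/2$, then $\tau/\sqrt m\le Dm^{-q}/\sqrt{1-2q}$.*

Thus $\tau=O(\sqrt d)$ for binary classes of VC dimension $d\ge1$. For the norm-bounded linear predictors and networks of [1], with bounded observations and a Lipschitz loss, $\tau=O(\sqrt T)$.

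## 4 Generalization bounds

Our main result involves no partition and no restriction on $\delta$.

**Theorem 4.1.** *Let $\eta=\eta(P)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Phi\le\Delta+\Psi\le\Delta+2\mathfrak R+C\tau\sqrt{\frac\eta m}+C\sqrt{\frac{(1+\eta)\log(2/\delta)}m}.$$

*Moreover, $\mathbb E\Psi\le2\mathfrak R+180\,\tau\sqrt{\eta/m}$.*

The term $2\mathfrak R$ is the usual one for $m$ independent series. The factor $\sqrt\eta$ cannot be reduced in either of the other two terms.

**Proposition 4.** *Let $m=rn$ and let $d$ divide $n$. There is a problem with $|\mathcal H|=2^d$, $\Delta=0$ and $\eta=r-1$ in which*

$$\mathbb E\Phi\ge\sqrt{\frac{d(1+\eta)}{8m}}\ge\tau\sqrt{\frac{1+\eta}{32m}}.$$

*For fixed $\delta\le1/4$ and large $n$, also $\Phi\ge C^{-1}\sqrt{(1+\eta)\log(1/\delta)/m}$ with probability at least $\delta$.*

### 4.1 Collections of time series

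The coefficient $\eta$ involves a worst case over conditionings, so it can be large even when a good partition exists. The two approaches can be combined.

**Theorem 4.2.** *Let $I_1,\dots,I_k$ partition $[m]$. For each $j$, let $Q^j$ be any law on $\mathcal Z^{I_j}$ with marginals $(P_i)_{i\in I_j}$. Put $\eta_j=\eta(Q^j)$ and $\gamma=\sum_j\|P_{I_j}-Q^j\|_{TV}$. With probability at least $1-\delta-\gamma$,*

$$\Phi\le\Delta+\sum_j\frac{|I_j|}m\left[2\mathfrak R_{I_j}+C\tau\sqrt{\frac{\eta_j}{|I_j|}}+C\sqrt{\frac{(1+\eta_j)\log(2/\delta)}{|I_j|}}\right].$$

Take each $Q^j$ to be a product, so that $\eta_j=0$, and average over $\mathbf Y'$. This recovers the joint-coefficient form of [1, Theorem 4.1] up to absolute constants. It also replaces the worst collection by an average and removes the $\log k$. In general, a collection only needs to be close to a law of bounded influence.

### 4.2 Correlated time series

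The examples of [1] have the form

$$Y_T(i)=\Theta_i(\mathbf Y')+s_i\varepsilon_i,\qquad\varepsilon\sim\mathcal N(0,\Sigma),\tag{4.1}$$

where $s_i>0$, $\Sigma$ is a correlation matrix, and $\varepsilon$ is independent of $\mathbf Y'$. For this model, a separate argument removes the need to examine conditional laws. Write $\|\Sigma\|$ for the largest eigenvalue.

**Theorem 4.3.** *In model (4.1), for every $\Sigma$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Phi\le\Delta+C\sqrt{\frac{\|\Sigma\|}m}\Big(\tau+\sqrt{\log(1/\delta)}\Big).$$

Here $\Sigma$ may be singular and the loss may be discontinuous.

**Hierarchical time series.** Place the series at the leaves of a complete binary tree. Let $\Sigma_{ij}=\theta^{d(i,j)}$, where $d(i,j)$ is the height of the closest common ancestor. For $\theta=1/m$, the bound displayed in [1] has the complexity of $\sqrt m$ series and a term of order $m^{-1/4}\sqrt{\log m}$. Summing a row gives $\|\Sigma\|\le(1-\theta)/(1-2\theta)$ for $0\le\theta<1/2$. Theorem 4.3 therefore gives the rate $m^{-1/2}$, even for constant $\theta$.

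**Spatio-temporal processes.** Suppose the series occupy distinct points of a planar grid and $|\Sigma_{ij}|\le(1+\operatorname{dist}(i,j))^{-q}$. Row sums give the rate $m^{-1/2}$ for $q>2$, and $m^{-q/4}$ for $0<q<2$.

**A weak common factor.** Let $\Sigma_{ij}=1/m$ for $i\ne j$. Both Theorem 4.1 and Theorem 4.3 give the rate $m^{-1/2}$. In contrast, for $\delta\le0.1$ the bound of [1] is inapplicable or trivial for every partition.

Indeed, the event $\varepsilon_i\varepsilon_j>0$ shows that $\beta(i,j)\ge\arcsin(1/m)/\pi\ge1/(\pi m)$. If there is no singleton collection, the requirement $\delta>\sum_j(|I_j|-1)\beta(I_j)$ of [1] forces $\delta>1/(2\pi)$. If there is one, its confidence term is at least $\sqrt{\log(1/\delta)/2}>1$.

## 5 Comparison to other guarantees

Under Dobrushin's condition, Theorem 4.1 and Proposition 2(b) give

$$\Psi\le C\,\frac{\tau+\sqrt{\log(2/\delta)}}{\sqrt{(1-\alpha)m}}.$$

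For binary VC classes, this is the optimal uniform convergence rate of [6, Theorem 1.1]. Our bound also covers real-valued and infinite-dimensional classes and unequal marginals, and it uses the spectral radius in place of the largest row sum.

Theorem 4.1 further applies where Dobrushin's condition fails. In the common factor example, the Dobrushin coefficient is $m-1$, while $\eta\le1$. We do not recover the sharp confidence constant or the localized bounds of [6].

For local linear models, [1, Section 5] gives an estimation term of order $\sqrt{\log(m)/T}$. When $\tau=O(\sqrt T)$, ours is of order $\sqrt{(1+\eta)T/m}$ at fixed confidence, which is smaller once $m\gg(1+\eta)T^2$. As in [1], the discrepancies and training errors of the two approaches must be compared separately.

## 6 Conclusion

Sequence-to-sequence models generalize at the independent-sample rate whenever conditional pairwise influence is bounded, even if no partition into almost independent collections exists. The effective sample size is $m/(1+\eta)$ in general and $m/\|\Sigma\|$ for Gaussian noise. We have not optimized the constants. We also do not know whether Theorem 4.1 remains true when $\nu_{ij}$ is replaced by the signed measure $P_{ij}-P_i\otimes P_j$, tested against signed functions.

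## A Type constants

**Proof of Proposition 3.** We may assume $\|w\|_2=1$ and $w_1\ge\dots\ge w_m\ge w_{m+1}=0$.

For $q=1/2$, apply the hypothesis to the sample containing $\lfloor nw_k^2\rfloor$ copies of each $z_k$, and let $n\to\infty$. The central limit theorem and Fatou's lemma give $\mathbb E\sup_f|\sum_kg_kw_kf(z_k)|\le D$ for independent standard Gaussians $g_k$. Write $g_k=\sigma_k|g_k|$ and apply Jensen's inequality to the $|g_k|$.

For $q<1/2$, summation by parts bounds the weighted expectation by

$$D\sum_k(w_k-w_{k+1})k^{1-q}\le D\sum_kw_kk^{-q}\le D\,\frac{m^{1/2-q}}{\sqrt{1-2q}}.\qquad\square$$

By monotone convergence, it suffices to prove our expectation and exponential moment bounds for finite $\mathcal F$. Put $\mathbf f(z)=(f(z))_{f\in\mathcal F}$, and let $V$ be the span of these vectors. We use two norms on $V$:

$$\|v\|=\max_f|v_f|,\qquad |v|=\inf\Big\{\sum_l|c_l|:v=\sum_lc_l\mathbf f(z_l)\Big\}.$$

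Then $\|v\|\le|v|$ and $|\mathbf f(z)|\le1$. By convexity in each $v_k$, Definition 2 gives

$$\mathbb E\Big\|\sum_{k\le n}\sigma_kv_k\Big\|\le\tau\Big(\sum_{k\le n}|v_k|^2\Big)^{1/2}\qquad(n\le m).\tag{A.1}$$

In particular, $\|v\|\le\tau|v|$.

**Lemma 1.** *For $v_1,\dots,v_m\in V$ and a uniformly random $n$-subset $A\subseteq[m]$,*

$$\mathbb E\Big\|\sum_{i\in A}v_i-\frac nm\sum_iv_i\Big\|\le2\tau\Big(\frac nm\sum_i|v_i|^2\Big)^{1/2}.$$

*Proof.* We use Hoeffding's comparison [11]. Draw $J_1,\dots,J_n$ independently and uniformly from $[m]$, and complete their set of values uniformly at random to an $n$-set $A$. By symmetry, $\mathbb E[\sum_kv_{J_k}\mid A]=\sum_{i\in A}v_i$. Now apply Jensen's inequality, symmetrization and (A.1). $\square$

## B Analysis of influence coefficients

For a family $\phi=(\phi_i)$ of bounded measurable functions with values in $\mathbb R$ or $(V,|\cdot|)$, define

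$$\|\phi\|_P^2=\sum_iP_i|\phi_i|^2,\qquad (O_P\phi)_i(z)=\sum_{j\ne i}\big(\mathbb E[\phi_j(Z_j)\mid Z_i=z]-P_j\phi_j\big).$$

Note that $P_i(O_P\phi)_i=0$. We will use the disintegration

$$\nu_{ij}(dx,dy)=P_i(dx)\,\big|P(Z_j\in\cdot\mid Z_i=x)-P_j\big|(dy).\tag{B.1}$$

**Lemma 2.** *We have $\|O_P\phi\|_P\le\eta_0(P)\|\phi\|_P$. For $I\subseteq[m]$, we also have*

$$\sum_{i,j\in I,\ i\ne j}\|P_{ij}-P_i\otimes P_j\|_{TV}\le\eta_0(P)|I|/2.$$

*Proof.* The symmetric form $b(u,v)=\sum_{i\ne j}\int u_i(x)v_j(y)\,d\nu_{ij}$ satisfies $|b(u,u)|\le b(|u|,|u|)\le\eta_0\|u\|_P^2$. By polarization, $|b(u,v)|\le\eta_0\|u\|_P\|v\|_P$. For $u=|O_P\phi|$, (B.1) gives $\|u\|_P^2\le b(u,|\phi|)$, which proves the first claim. For the second, take $u_i\equiv\mathbf 1_{i\in I}$ in $b(u,u)$. $\square$

**Proof of Proposition 1.** Index the series by $\mathbb F_m$, and give series $i$ the constant history $i$. Let $Y_T(i)=Ui+W$, with $U,W$ independent and uniform in $\mathbb F_m$. Let the $Y_{T+1}(i)$ be uniform and independent of the past. The hypothesis $h_{u,w}$ reads $i$ from the first observation and predicts $ui+w$. We use the zero-one loss.

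The targets are pairwise independent. Every hypothesis has risk $1-1/m$ at both times, so $\Delta=0$. However, $h_{U,W}$ has zero training error. $\square$

**Proof of Proposition 2.** (a) For $\rho'>\rho$, the positive vector $v=\sum_{s\ge0}(\Gamma^\top/\rho')^s\mathbf 1$ satisfies $\Gamma^\top v\le\rho'v$. Use $2u_iu_j\le u_i^2v_j/v_i+u_j^2v_i/v_j$, symmetry and (B.1) under $P'$ to get

$$b(u,u)\le2\sum_iP'_iu_i^2\sum_j\Gamma_{ji}\frac{v_j}{v_i}\le2\rho'\|u\|_{P'}^2.$$

(b) This is Dobrushin's comparison argument. Condition on $Z_A$ and on two values of $Z_i$. For almost all choices, both conditional laws are invariant under resampling a uniformly chosen free coordinate. Run the two stationary chains together, coupling each update maximally. The upper limits $q_j$ of the disagreement probabilities satisfy $q_j\le a_{ji}+\sum_{l\text{ free}}a_{jl}q_l$. Iterating gives $q_j\le\Gamma_{ji}$ for $\Gamma=\sum_{s\ge1}a^s$. Average over the second value of $Z_i$, and apply (a) with $\rho=\alpha/(1-\alpha)$.

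(c) Given $k$ targets, the others are Gaussian with common correlation $\rho=1/(m+k)$. The $\chi^2$ divergence of such a pair from the product of its marginals is $\rho^2/(1-\rho^2)$. By Cauchy–Schwarz, $\int u_iu_j\,d\nu_{ij}\le\|u_i\|_2\|u_j\|_2/\sqrt{m^2-1}$. Summing gives $\eta\le(m-1)/\sqrt{m^2-1}\le1$. $\square$

**Proof of Proposition 4.** Let deterministic histories identify the series. Form $n$ groups of $r$ series. The targets within a group equal a common fair bit, independently across groups, and the next values are fresh fair bits. Within a group, $\nu_{ij}=P_i\otimes P_j$, and across groups $\nu_{ij}=0$. Conditioning only freezes groups, so $\eta=r-1$.

Divide the groups into $d$ equal batches. Let $\mathcal H$ consist of all binary predictors that are constant on each batch, with the zero-one loss. Then $\Delta=0$, and the finite-class maximal inequality gives $\tau\le\sqrt{2\log2^{d+1}}\le2\sqrt d$.

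Moreover, $\Phi=\frac1{2n}\sum_{l\le d}|\xi_l|$, where the $\xi_l$ are independent sums of $n/d$ signs. Khintchine's inequality $\mathbb E|\xi_l|\ge\sqrt{n/(2d)}$ gives the first claim. The second follows from $\Phi\ge\frac1{2n}\sum_l\xi_l$ and the central limit theorem. $\square$

## C Generalization bounds

Fix $\eta$, and let $\mathcal P$ be the set of laws on $\mathcal Z^m$ with influence coefficient at most $\eta$. Conditioning a law in $\mathcal P$ on some coordinates almost surely gives a law in $\mathcal P$.

Let $\pi$ be a uniform permutation of $[m]$, independent of $Z$. Put $A_k=\{\pi(1),\dots,\pi(k)\}$, and let $\mathcal G_k$ be generated by $\pi(1),\dots,\pi(k)$ and $Z_{A_k}$. Let $P^k$ be the law of $Z$ given $\mathcal G_k$, and write $O^k=O_{P^k}$. For $S=\sum_j\phi_j(Z_j)$ and $i=\pi(k+1)$,

$$\mathbb E[S\mid\mathcal G_{k+1}]-\mathbb E[S\mid\mathcal G_k]=\psi_i^k(Z_i),\qquad\psi_i^k=\phi_i-P_i^k\phi_i+(O^k\phi)_i.\tag{C.1}$$

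Given $Z$ and $\mathcal G_k$, the index $\pi(k+1)$ is uniform outside $A_k$.

### C.1 The expected gap

**Lemma 3.** *For $P\in\mathcal P$, bounded measurable $\phi_i:\mathcal Z\to V$ and $S=\sum_i\phi_i(Z_i)$,*

$$\mathbb E\|S-\mathbb ES\|\le17\,\tau\sqrt{2+\eta}\,\|\phi\|_P.$$

*Proof.* Put $\kappa=2+\eta$. Let $G$ be the best constant in $\mathbb E\|S-\mathbb ES\|\le G\|\phi\|_P$, over all $P\in\mathcal P$ and all $\phi$. The triangle inequality gives $G\le2\tau\sqrt m<\infty$, which suffices if $m<3\kappa$. Otherwise, set $n=\lfloor m/(3\kappa)\rfloor$, so that $m/(6\kappa)\le n\le m/6$.

By (C.1),

$$S-\mathbb ES=S-\mathbb E[S\mid\mathcal G_n]+\sum_{k<n}\psi^k_{\pi(k+1)}(Z_{\pi(k+1)}).$$

The left side does not depend on $\pi$. We therefore average over $\pi$ before taking norms, and obtain

$$\mathbb E\|S-\mathbb ES\|\le\mathbb E\big\|S-\mathbb E[S\mid\mathcal G_n]\big\|+\sum_{k<n}\frac1{m-k}\,\mathbb E\Big\|\sum_{i\notin A_k}\psi_i^k(Z_i)\Big\|.\tag{C.2}$$

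The vector $\widehat S=\frac mn\sum_{i\in A_n}\phi_i(Z_i)$ is $\mathcal G_n$-measurable. By Jensen's inequality and Lemma 1, the first term of (C.2) is at most

$$2\,\mathbb E\|S-\widehat S\|\le4\tau\sqrt{m/n}\,\|\phi\|_P.$$

Given $\mathcal G_k$, each inner sum in (C.2) is a centered sum of the kind that defines $G$, under the law $P^k\in\mathcal P$. Lemma 2 gives $\|\psi^k\|_{P^k}\le\kappa\|\phi\|_{P^k}$, and Jensen's inequality gives $\mathbb E\|\phi\|_{P^k}\le\|\phi\|_P$. The expected norm of that sum is therefore at most $G\kappa\|\phi\|_P$.

Since $\sum_{k<n}\kappa/(m-k)\le2/5$, taking the supremum over $P$ and $\phi$ yields

$$G\le4\tau\sqrt{6\kappa}+\tfrac25G.$$

Hence $G\le17\tau\sqrt\kappa$. $\square$

From now on, let $S=\sum_i\mathbf f(Z_i)$ and $p(v)=\max_f(-v_f)$. The function $p$ is sublinear, $|p(v)|\le\|v\|$, and $m\Psi=p(S-\mathbb ES)$.

**Lemma 4.** *For $P\in\mathcal P$, we have $\mathbb E\Psi\le2\mathfrak R+180\,\tau\sqrt{\eta/m}$.*

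*Proof.* For $\eta\ge1$, this follows from Lemma 3 and $\mathfrak R\ge0$. Assume $\eta<1$.

We build a tangent sample by sequential maximal coupling. Let $t_i^k=\|P_i^k-P_i\|_{TV}$, and let $M_i^k$ be the transition kernel of a maximal coupling from $P_i^k$ to $P_i$. For $i=\pi(k+1)$, draw $\widetilde Z_i$ from $M_i^k(Z_i,\cdot)$ using fresh randomness. Given $\pi$, $Z_{A_k}$ and $\widetilde Z_{A_k}$, this variable has law $P_i$. Thus $\widetilde Z$ is a tangent sample. For $\widetilde S=\sum_i\mathbf f(\widetilde Z_i)$, symmetrization gives $\mathbb Ep(\widetilde S-\mathbb E\widetilde S)\le2m\mathfrak R$.

For $i\notin A_k$, set $\chi_i^k=\mathbf f-M_i^k\mathbf f+(O^k\mathbf f)_i$. Since $P_i^kM_i^k=P_i$, the increment (C.1) equals

$$\big(M_i^k\mathbf f(Z_i)-P_i\mathbf f\big)+\big(\chi_i^k(Z_i)-P_i^k\chi_i^k\big).$$

Summing over $k<m$ and conditioning on $Z$ gives

$$S-\mathbb ES=\mathbb E[\widetilde S-\mathbb E\widetilde S\mid Z]+\sum_{k<m}\frac1{m-k}\,\mathbb E\Big[\sum_{i\notin A_k}\big(\chi_i^k(Z_i)-P_i^k\chi_i^k\big)\,\Big|\,Z\Big].$$

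Write $r=m-k$ and $t_r=\mathbb Et^k_{\pi(m)}=\frac1r\mathbb E\sum_{i\notin A_k}t_i^k$. The quantity $|\mathbf f(z)-M_i^k\mathbf f(z)|$ is at most twice the probability that the kernel moves $z$. Hence $P_i^k|\mathbf f-M_i^k\mathbf f|^2\le4t_i^k$. Only the $r$ unrevealed coordinates contribute to $O^k\mathbf f$, so $\|O^k\mathbf f\|_{P^k}\le\eta\sqrt r$. Applying Lemma 3 under each $P^k$, and then Jensen's inequality, gives

$$m\,\mathbb E\Psi\le2m\mathfrak R+17\sqrt3\,\tau\sum_{r=1}^m\frac{2\sqrt{t_r}+\eta}{\sqrt r}.\tag{C.3}$$

It remains to bound $t_r$. We have $t_m=0$. For $r\ge2$, the triangle inequality and Lemma 2 give

$$t_{r-1}-t_r\le\frac1{r(r-1)}\,\mathbb E\sum_{i,j\notin A_k,\ i\ne j}\|P^k_{ij}-P_i^k\otimes P_j^k\|_{TV}\le\frac\eta{2(r-1)}.$$

Thus $t_r\le\frac\eta2\sum_{j=r}^{m-1}1/j$. Exchanging sums and using $\sum_{r\le j}r^{-1/2}\le2\sqrt j$, we get $\sum_rt_r/\sqrt r\le2\eta\sqrt m$. Cauchy–Schwarz then gives $\sum_r\sqrt{t_r/r}\le2\sqrt{\eta m}$. The sum in (C.3) is therefore at most $6\sqrt{\eta m}$, and $102\sqrt3<180$. $\square$

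### C.2 Concentration

We first need a scalar Chernoff bound. Such bounds are known under related conditions [12, 13], including a recent optimal one for local spectral expanders [14]. We claim no priority for this step, but prove the version we need on general spaces.

**Lemma 5.** *Let $K=2+14\eta$. For $P\in\mathcal P$ and measurable $g_i:\mathcal Z\to[0,4]$,*

$$K\log\mathbb E\exp\Big(\frac1K\sum_ig_i(Z_i)\Big)\le\sum_iP_i(e^{g_i}-1).$$

*Proof.* Let $U(P,g)$ be the left side minus the right side, and let $U^*\le4m$ be its supremum over all admissible pairs. Choose $(P,g)$ with $U(P,g)\ge U^*-\epsilon$. Define $Q$ by $dQ/dP\propto\exp(\sum_ig_i/K)$. Put $\ell_i=dQ_i/dP_i$ and $g_i'=\min\{4,(\log\ell_i)_+\}$.

First we vary $g$. The value $g_i'(z)$ maximizes the $1$-strongly concave function $t\mapsto\ell_i(z)t-e^t$ on $[0,4]$. By Jensen's inequality under $Q$,

$$\epsilon\ge U(P,g')-U(P,g)\ge\sum_iP_i\big[\ell_i(g_i'-g_i)-e^{g_i'}+e^{g_i}\big]\ge\tfrac12\|g'-g\|_P^2.$$

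Next we condition on $Z_i=z$ and replace $g_i$ by $0$. With $w=e^g-1$, this changes $U$ by

$$K\log\ell_i(z)-g_i(z)-(O_Pw)_i(z)+P_iw_i.$$

The change is at most $\epsilon$ for almost every $z$. Hence $Kg_i'\le g_i+|(O_Pw)_i|+\epsilon$. Since $0\le w\le14g$, Lemma 2 gives

$$K\|g'\|_P\le(K-1)\|g\|_P+\epsilon\sqrt m.$$

Together, the two estimates give $\|g\|_P\le K\sqrt{2\epsilon}+\epsilon\sqrt m$. As $\epsilon\to0$, the variable $\sum_ig_i(Z_i)\in[0,4m]$ thus has mean tending to zero. The left side of the lemma tends to zero as well, so $U^*\le0$. $\square$

Let $X_k=(\pi(k),Z_{\pi(k)})$, and let $\mu$ be the law of $X_1$.

**Lemma 6.** *Let $P\in\mathcal P$ and $(1+52\eta)n\le m$. Suppose that $\varphi=\varphi(X_1,\dots,X_n)$ is symmetric and changes by at most $1$ when one argument changes. Then, for all $\lambda>0$,*

$$\Lambda(\lambda):=\log\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}\le30n\lambda^2.$$

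*Proof.* Conditioning on $X_1$ gives an instance of the same problem with parameters $(m-1,n-1)$, which again satisfy the hypothesis. Put $u(x)=\mathbb E[\varphi\mid X_1=x]-\mathbb E\varphi$ and $u_i=u(i,\cdot)$.

*Step 1: variance.* We use a local-to-global recursion in the manner of [8]. Let $n\ge2$ and $b=\eta/(m-1)$. Since $\mu u=0$, we have $\sum_{i\ne j}(P_iu_i)(P_ju_j)\le0$. Definition 1 then gives $\mathbb E[u(X_1)u(X_2)]\le b\,\mu u^2$. Applying Cauchy–Schwarz to $n\mu u^2=\operatorname{Cov}(\varphi,\sum_ku(X_k))$ yields

$$\mu u^2\le\big(1+(n-1)b\big)\operatorname{Var}(\varphi)/n.$$

Let $v_{m,n}$ be the supremum of $\operatorname{Var}(\varphi)/n$ over all instances. The law of total variance gives $\operatorname{Var}\varphi\le(n-1)v_{m-1,n-1}+\mu u^2$. Consequently $v_{m,n}\le v_{m-1,n-1}/(1-b)$.

Now $v_{m-n+1,1}\le1/4$ and $\sum_{j=m-n+1}^{m-1}\eta/j\le1/52$. It follows, for all admissible $n\ge1$, that

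$$\operatorname{Var}(\varphi)/n\le\tfrac{13}{51},\qquad\mu u^2\le\tfrac{53}{52}\cdot\tfrac{13}{51}<0.3.$$

*Step 2: counts.* Let $B\subseteq[m]\times\mathcal Z$ be measurable, and put $\theta=n/m$ and $t=K\log(1+(e^2-1)\theta)$. Since $52\ge7e^2$,

$$\frac tK\le\int_1^{e^2}\frac{dy}{y+52\eta}\le\frac2{1+7\eta},$$

so $t\le4$. Expanding a product and using $\Pr(I\subseteq A_n)\le\theta^{|I|}$ gives

$$\mathbb E\big[e^{2\sum_k\mathbf 1_B(X_k)}\mid Z\big]\le\prod_i\big(1+(e^2-1)\theta\,\mathbf 1_B(i,Z_i)\big).$$

Lemma 5 with $g_i=t\mathbf 1_B(i,\cdot)$ therefore gives

$$\log\mathbb Ee^{2\sum_k\mathbf 1_B(X_k)}\le\frac{14t}K\,m\mu(B)\le90n\mu(B).\tag{C.4}$$

*Step 3: induction on $n$.* The case $n=0$ is trivial. For $n\ge1$, suppose that $c=\sup_{\lambda>0}\Lambda(\lambda)/(n\lambda^2)>30$. The ratio tends to $\operatorname{Var}(\varphi)/(2n)<1$ at zero and is at most $1/\lambda$. It thus attains its supremum at some $\lambda\in(0,1/c]$, where $\lambda\Lambda'=2\Lambda$.

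Put $s=c\lambda^2<1/30$. Let $Q$ be the law of $(X_1,\dots,X_n)$ tilted by $e^{\lambda\varphi}$. It is exchangeable, and its relative entropy with respect to the original law is $\lambda\Lambda'-\Lambda=ns$. By the induction hypothesis, its first marginal satisfies

$$\frac{dQ_1}{d\mu}\le\exp\big(\lambda u+30(n-1)\lambda^2-ns\big)\le e^{\lambda u-s}.$$

Let $B=\{\lambda u>1\}$, so that $\mu(B)\le0.3\lambda^2$. Since $e^y\mathbf 1_{y\le1}\le1+y+y^2$ for all real $y$,

$$1-Q_1(B)\le e^{-s}(1+0.3\lambda^2).$$

On the other hand, the entropy inequality $\mathbb E_QW\le\mathrm{KL}+\log\mathbb Ee^W$ and (C.4) give

$$2nQ_1(B)\le ns+27n\lambda^2.$$

Combining these, $1-e^{-s}-s/2\le13.8\lambda^2$. But the left side is at least $s(1-s)/2>14\lambda^2$, a contradiction. $\square$

### C.3 Proofs of Theorems 4.1 and 4.2

Call a random variable $W$ *$(c,s)$-bounded* if $\log\mathbb Ee^{\lambda W}\le\lambda c+\lambda^2s^2$ for all $\lambda>0$. Then $W\le c+2s\sqrt{\log(1/\delta)}$ with probability at least $1-\delta$.

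A sum of $(c_j,s_j)$-bounded variables is $(\sum_jc_j,\sum_js_j)$-bounded, whatever their dependence. This follows from Hölder's inequality with exponents $\sum_ls_l/s_j$, as in [15].

**Proof of Theorem 4.1.** The expectation bound is Lemma 4. By (2.1), it remains to show that

$$\Psi\ \text{ is }\ \Big(2\mathfrak R+C\tau\sqrt{\eta/m}+C/\sqrt m,\ \ C\sqrt{(1+\eta)/m}\Big)\text{-bounded}.\tag{C.5}$$

Let $n=\lfloor m/(1+52\eta)\rfloor$. If $n=0$, then (C.5) follows from $|\Psi|\le1$, Hoeffding's lemma and Lemma 4. Otherwise, $n\ge m/(2+104\eta)$ and $m-n\le1+104\eta n$. Set

$$\varphi=p\Big(\sum_{i\in A_n}\mathbf f(Z_i)-\frac nm\mathbb ES\Big).$$

This function satisfies the assumptions of Lemma 6, and convexity gives $n\Psi\le\mathbb E[\varphi\mid Z]$. By Jensen's inequality, $\Psi$ is therefore $(\mathbb E\varphi/n,\sqrt{30/n})$-bounded. Lemma 1, applied to $A_n$ or to its complement, gives

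$$\frac{\mathbb E\varphi}n\le\mathbb E\Psi+\frac{2\tau\sqrt{\min(n,m-n)}}n.$$

For $\eta\ge1$, the last term is at most $2\tau/\sqrt n\le C\tau\sqrt{\eta/m}$. For $\eta<1$, it is at most $C\tau(1/m+\sqrt{\eta/m})$, and $\tau/m\le1/\sqrt m$. Lemma 4 now gives (C.5). $\square$

**Proof of Theorem 4.2.** Couple each $Z_{I_j}$ maximally with a sample $W^j\sim Q^j$. Let $\Psi_j$ be the quantity (2.1) computed on $W^j$. With probability at least $1-\gamma$, all these pairs agree, and then $\Psi\le\sum_j\frac{|I_j|}m\Psi_j$. Apply (C.5) to each $\Psi_j$ and add the parameters. $\square$

## D Gaussian noise

We use two published results.

- **Partitioning** [16, Theorem 6.12, with $\varepsilon=1/2$]. The index set of a correlation matrix $\Sigma$ can be partitioned into at most $C\|\Sigma\|$ sets whose principal submatrices have spectrum in $[1/2,3/2]$. This rests on the Marcus–Spielman–Srivastava solution of the Kadison–Singer problem.
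- **The Maurey–Pisier inequality** [17]. Let $W,W'$ be independent copies of a centered Gaussian vector. For a smooth map $F$ into a normed space with bounded derivative, $\mathbb E\|F(W)-\mathbb EF(W)\|\le\frac\pi2\mathbb E\|DF(W)W'\|$.

The sets in this partition need not be close to independent in total variation.

**Proof of Theorem 4.3.** Given $\mathbf Y'$, write $Z_i=\zeta_i(\varepsilon_i)$. Fix a set $I$ of the partition, of size $n$. We may represent $\varepsilon_I=W+\xi/\sqrt2$, where $\xi$ is standard Gaussian and $W$ is an independent centered Gaussian vector with covariance at most the identity. Put

$$u_i(w)=\mathbb E\,\mathbf f\big(\zeta_i(w+\xi_i/\sqrt2)\big),\qquad F(W)=\sum_{i\in I}u_i(W_i).$$

Differentiating the Gaussian density gives $|u_i'(w)|\le\sqrt2\,\mathbb E|\xi_i|\le2$. By the triangle inequality,

$$\Big\|\sum_{i\in I}\big(\mathbf f(Z_i)-P_i\mathbf f\big)\Big\|\le\Big\|\sum_{i\in I}\mathbf f(Z_i)-F(W)\Big\|+\|F(W)-\mathbb EF(W)\|.$$

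Given $W$, the first term is the norm of a sum of independent centered vectors. Symmetrization, (A.1) and the bounded differences inequality show that it is $(2\tau\sqrt n,\sqrt{n/8})$-bounded.

For the second term, apply the Maurey–Pisier inequality. Since the covariance of $W'$ is at most the identity, Jensen's inequality lets us replace $W'$ by a standard Gaussian vector $g$. Conditioning on $W$ and the $|g_i|$, (A.1) gives

$$\mathbb E\|F(W)-\mathbb EF(W)\|\le\frac\pi2\,\mathbb E\Big\|\sum_{i\in I}g_iu_i'(W_i)\Big\|\le\pi\tau\sqrt n.$$

This term is also a $2\sqrt n$-Lipschitz function of $W$. By Gaussian concentration, it is $(\pi\tau\sqrt n,\sqrt{2n})$-bounded.

Finally, add these bounds over the $k\le C\|\Sigma\|$ sets and use $\sum_j\sqrt{|I_j|}\le\sqrt{km}$. This shows that $\Psi$ is $\big(C\tau\sqrt{\|\Sigma\|/m},\,C\sqrt{\|\Sigma\|/m}\big)$-bounded, and the theorem follows from (2.1). $\square$
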